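# Known Second Moments Are Worth Four Labels in Prediction-Powered Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Adaptive Shrinkage (PAS) estimates many means from a few labels and many machine learning predictions. Its risk guarantee requires the second moments of every problem to be known. We determine what this knowledge is worth in labels. Consider Gaussian data, an arbitrary prior and unlimited unlabeled data. An estimator with $k$ labels per problem and unknown moments can match the guarantee of PAS with $n$ labels if and only if
$$k\ge 7\qquad\text{and}\qquad n\le \frac{(k-1)(k-6)}{k-4}.$$
Thus three extra labels never suffice, however many problems are available, and four suffice once $n\ge6$. The upper bound is attained by an explicit estimator with a confluent hypergeometric weight. A bounded number of extra labels also suffices for all log-concave distributions, whereas no finite number suffices for binary labels.

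## 1. Introduction

When labels are expensive, predictions from a machine learning model can replace some of them. Prediction-powered inference does this by using the predictions as a control variate (Angelopoulos et al., 2023a,b). For many parallel problems, the PAS estimator of Li and Ignatiadis (2025) also uses them as a shrinkage target. As the number of problems grows, PAS performs as well as its best fixed choice of shrinkage parameter.

Both uses rely on the second moments of each problem, which determine the control variate coefficient and the shrinkage weight. With few labels per problem, these moments cannot be estimated consistently. Li and Ignatiadis therefore propose a variant, UniPAS, that pools them across problems, and they point out that its guarantee is weaker.

We ask how far that guarantee can be improved. We measure the answer by the number of additional labels that any estimator needs in order to recover the known-moment guarantee. The results are as follows.

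1. **A lower bound for all estimators.** For every $n$ there is a prior on Gaussian problems under which no estimator with $n+3$ labels attains the PAS guarantee with $n$ labels. This holds even if the estimator knows the prior (Theorem 5.1).

2. **A matching estimator.** For $n\ge6$, an explicit estimator with $n+4$ labels has risk at most that of PAS in every Gaussian problem and at every shrinkage level (Theorem 4.1). It can be tuned from data (Theorem 4.2). The two bounds give the exact number of labels for every $n\ge1$ (Corollary 5.2).

3. **The role of Gaussianity.** The number of extra labels stays bounded over nonparametric classes that contain all log-concave laws (Theorem 6.1). It is infinite for binary labels (Proposition 6.2).

## 2. Preliminaries and Notation

### 2.1 The Compound Setting

There are $m$ problems. In each, $Y$ denotes a label and $Z=f(X)$ its prediction.

**Assumption 2.1 (Prior and sampling).** The laws $P_1,\dots,P_m$ of $(Z,Y)$ are drawn independently from a prior $\mathcal P$. Problem $j$ supplies independent labeled pairs from $P_j$ and $N$ further independent predictions. After integrating over $\mathcal P$, both $Y$ and $Z$ have finite fourth moments.

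We usually omit the index $j$. Write $\theta,\sigma^2$ for the mean and variance of $Y$, and $\mu,\tau^2$ for those of $Z$. Put $b=\theta-\mu$ and
$$Y=\theta+\beta(Z-\mu)+s\varepsilon ,$$
where $\varepsilon$ has mean zero, has variance one and is uncorrelated with $Z$. We assume $\tau,s>0$. The case $N=\infty$ means that $\mu$ is observed. A problem is *Gaussian* if $(Z,Y)$ is bivariate normal. The prior may make the five parameters arbitrarily dependent.

The Bayes risk of an estimator is
$$\mathcal B_m(\hat{\boldsymbol\theta})=\frac1m\sum_{j=1}^m\mathbb E_{\mathcal P}(\hat\theta_j-\theta_j)^2 .$$

### 2.2 PAS and Its Guarantee

Let $\bar Y,\bar Z$ be the means of $n$ labeled pairs, and let $\tilde Z$ be the mean of the unlabeled predictions. For $\omega\in[0,\infty]$, the PAS estimate is
$$w_N\Big\{\bar Y+\frac{N\beta}{n+N}(\tilde Z-\bar Z)\Big\}+(1-w_N)\tilde Z,\qquad w_N=\frac{\omega}{\omega+s^2/n+\beta^2\tau^2/(n+N)} .$$
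Denote its mean squared error by $r_{n,N}(\omega)$. When $N=\infty$,
$$r_{n,\infty}(\omega)=(1-w)^2b^2+\frac{w^2s^2}{n},\qquad w=\frac{\omega}{\omega+s^2/n}. \tag{1}$$
Theorem 5.2 of Li and Ignatiadis (2025) states that PAS with a data-driven $\omega$ has Bayes risk at most $\mathcal O_{n,N}+o(1)$ as $m\to\infty$, where
$$\mathcal O_{n,N}=\inf_{\omega}\ \mathbb E_{\mathcal P}\,r_{n,N}(\omega).$$
This quantity is our benchmark.

**Definition 2.2 (Matching).** Let $N=\infty$. We say that *$k$ labels match $n$ labels* over a class of laws if some sequence of estimators, using only $k$ labeled pairs and $\mu_j$ from each problem, satisfies
$$\limsup_{m\to\infty}\mathcal B_m\le\mathcal O_{n,\infty}$$
for every prior on that class obeying Assumption 2.1.

## 3. Guiding Principles & Prior Work

Measuring a loss of efficiency by additional observations is the idea behind the deficiency of Hodges and Lehmann (1970). Here there are two such losses.

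**The cost of the slope.** For Gaussian data, estimating a control variate coefficient from $k$ observations multiplies the variance by $(k-2)/(k-3)$ (Lavenberg and Welch, 1981). This costs about one label. Mani et al. (2025) compute exact finite-sample variances for prediction-powered estimators, including non-Gaussian cases. These results concern particular estimators without shrinkage.

**The cost of the variance.** In estimating a common mean from many Gaussian groups, unknown variances cost two observations per group (Bartlett, 1936; Neyman and Scott, 1948). Graybill and Deal (1959) and Brown and Cohen (1974) give sample sizes at which estimated weights improve on an individual sample mean. Our benchmark instead uses the true weights.

**Empirical Bayes with unknown variances.** Ho (2025) and Zhao and Sugasawa (2026) compete with a Bayes rule that knows the prior but not the individual variances. Ignatiadis et al. (2023) compete with such a rule at the price of one replicate, without a Gaussian likelihood. Chen et al. (2026) justify plug-in variances as the number of replicates grows. Recent prediction-powered methods for many tasks also use plug-in moments (Emmenegger et al., 2026; Ling et al., 2026). We know of no earlier exact comparison, at a fixed sample size, with a shrinkage rule that knows each variance.

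**Combining the costs.** The classical counts suggest three extra labels. The following heuristic suggests slightly more. When $s$ is large, the PAS weight is close to $n\omega/s^2$. Matching its bias requires an estimate of $1/s^2$ with no downward bias. With $k-2$ residual degrees of freedom, the unbiased estimate inflates second moments by $(k-4)/(k-6)$. Fitting the slope leaves the information of $k-1$ labels on average. This leads to
$$n_*(k)=\frac{(k-1)(k-6)}{k-4}=k-3-\frac6{k-4}. \tag{2}$$
To turn this into a theorem, we must show that no other regime costs more, and that nonlinear estimators cannot save a label.

## 4. Kummer-Weighted Adaptive Shrinkage

Throughout this section, $k\ge7$, $d=k-1$ and $c=(d-3)/4$.

### 4.1 The Within Problem Stage

Regress the $k$ labels on their predictions, with an intercept. Let $\hat\beta$ be the slope, $S$ the residual sum of squares, and $S_{zz}=\sum_i(Z_i-\bar Z)^2$. Let $\hat\mu$ be the mean of all $k+N$ predictions, so that $\hat\mu=\mu$ if $N=\infty$. Define
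$$T=\bar Y-\hat\beta(\bar Z-\hat\mu),\qquad \nu=\frac1k+\frac{(\bar Z-\hat\mu)^2}{S_{zz}},\qquad \frac1\ell=\frac1k+\Big(1+\frac kN\Big)\frac{(\bar Z-\hat\mu)^2}{S_{zz}} .$$

We replace the plug-in weight by one built from the Kummer function ${}_1F_1(1;c+1;-y)$:
$$W(y)=c\int_0^1(1-z)^{c-1}e^{-yz}\,dz,\qquad V(y)=-yW'(y),\qquad M=\min(W,2V).$$
The *Kummer-weighted PAS* (KPAS) estimate is
$$\hat\theta_\omega=\hat\mu+\hat w_\omega(S,\ell)\,(T-\hat\mu),\qquad \hat w_\omega(S,\ell)=W(y)+\Big(\frac\ell d-1\Big)M(y),\qquad y=\frac S{4n\omega}. \tag{3}$$
The term $W$ accounts for the unknown variance. The term $M$ adjusts for the random precision left after fitting the slope. The number $n$ only rescales $\omega$, and the weight extends continuously to $\omega\in[0,\infty]$.

**Theorem 4.1 (Domination in each problem).** For every Gaussian problem, every $n>0$ and every $\omega$, with $w$ as in (1),
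$$\mathbb E(\hat\theta_\omega-\theta)^2\le(1-w)^2b^2+\frac{w^2s^2}{n_*(k)}+\frac{\sigma^2+\tau^2}{N}.$$
If $n\le n_*(k)$, this is at most $r_{n,N}(\omega)+2(\sigma^2+\tau^2)/N$.

For $N=\infty$ the domination is exact. If both estimators receive $k$ labels, the risk of KPAS is then at most $k/n_*(k)=1+3/k+O(k^{-2})$ times that of PAS.

### 4.2 The Across Problem Stage

Like Xie et al. (2012) and Li and Ignatiadis (2025), we choose $\omega$ by minimizing an estimate of risk. For each problem, set
$$C(\omega)=\{1-\hat w_\omega(S,\ell)\}^2(T-\hat\mu)^2-\nu S\int_0^1z^{2c}\{1-\hat w_\omega(zS,\ell)\}\,dz .$$

> **Algorithm 1 (KPAS).**
> 1. Compute $T_j,\hat\mu_j,S_j,\nu_j,\ell_j$ in every problem.
> 2. Let $\hat\omega$ be the smallest minimizer of $\sum_jC_j(\omega)$ on $[0,\infty]$.
> 3. Return the estimates (3) at $\omega=\hat\omega$.

**Theorem 4.2 (Tuning).** Suppose that Assumption 2.1 holds, the problems are Gaussian and $n\le n_*(k)$. Then, as $m\to\infty$,
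$$\mathcal B_m(\hat{\boldsymbol\theta}_{\hat\omega})\le\mathcal O_{n,N}+\frac{5\,\mathbb E_{\mathcal P}(\sigma^2+\tau^2)}{N}+o(1).$$

Both theorems are proved in Appendix A.

## 5. Exact Optimality

The next theorem shows that the label requirement of KPAS cannot be reduced for any $n$.

**Theorem 5.1 (Lower bound).** Let $n,k$ be positive integers such that either $k\le6$, or $k\ge7$ and $n>n_*(k)$. There are a compactly supported prior on Gaussian problems and a constant $\delta>0$ with the following property. For every $m$, every estimator with $k$ labels per problem satisfies
$$\mathcal B_m\ge\mathcal O_{n,N}+\delta ,$$
both for $N=\infty$ and for all sufficiently large finite $N$. The estimator may know the prior and the law of the predictions.

In this prior, most problems have $b=0$, with noise levels spread over many scales. The remaining problems have biases comparable to their noise levels. We give the distribution of $b/s$ explicitly in Appendix B. The gap $\delta$ may be small, but it does not depend on $m$.

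**Corollary 5.2 (Exact label cost).** For positive integers $n,k$, over Gaussian problems, $k$ labels match $n$ labels if and only if $k\ge7$ and $n\le n_*(k)$.

| Labels with known moments | 1 | 2 | 3 | 4 | 5 | $n\ge6$ |
|---|---|---|---|---|---|---|
| Fewest labels with unknown moments | 7 | 7 | 8 | 9 | 10 | $n+4$ |

The same proofs apply to the normal means setting of Xie et al. (2012), where there is no slope to estimate. There the threshold is exact even for fractional $n$.

**Corollary 5.3 (Normal means).** Suppose that each problem supplies $d$ independent $\mathcal N(\theta,s^2)$ observations, with $s$ unknown. Use the benchmark (1) with $b=\theta$ and any real $n>0$. It can be matched for all priors if and only if $d\ge6$ and $n\le d(d-5)/(d-3)$.

**Remark 5.4 (Comparison with UniPAS).** UniPAS does not match $n$ labels for any finite $k$, even over Gaussian problems. Take $\mu=0$, $\tau=1$, a fixed $s$, and independent $\theta\sim\mathcal N(0,1)$ and $\beta\sim\mathrm{Unif}\{0,1\}$.

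UniPAS is then a linear combination of $\bar Y_j$ and $\bar Z_j$ with coefficients shared across problems. Its loss is therefore at least the mean squared residual from regressing $\theta_j$ on these two variables. That residual converges almost surely to $v/(1+v)$, where $v=(s^2+1/4)/k$. By Fatou's lemma, $\liminf\mathcal B_m\ge1/(4k+1)$. In contrast, $\mathcal O_{n,\infty}\le s^2/n$, which can be made arbitrarily small.

## 6. Beyond Gaussian Problems

A bounded label cost does not require a parametric model. Let $\mathcal F_\Lambda$ consist of the laws for which $(\xi,\varepsilon)$, with $\xi=(Z-\mu)/\tau$, has a density bounded by $\Lambda$ and satisfies
$$\mathbb E\exp\{(|\xi|+|\varepsilon|)/\Lambda\}\le2 .$$
This allows skewness, nonlinear regression functions and heteroscedastic residuals. For a universal $\Lambda$, the class contains every nondegenerate log-concave law. Indeed, isotropic log-concave densities on $\mathbb R^2$ are uniformly bounded and have uniformly exponential tails (Lovász and Vempala, 2007, Section 5).

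**Theorem 6.1.** There is an integer $K=K(\Lambda)$ such that $n+K$ labels match $n$ labels over $\mathcal F_\Lambda$ for every $n\ge1$.

Some restriction is necessary, because the variance of a discrete label can reveal its mean.

**Proposition 6.2.** For labels and predictions in $\{-1,1\}$, no finite $k$ matches any $n\ge1$. For fixed $n$ and $k$, the ratio of the optimal Bayes risk to $\mathcal O_{n,\infty}$ is unbounded over priors.

Both statements are proved in Appendix C.

## 7. Conclusion

Sharing information across problems cannot fully replace knowledge of their second moments. For Gaussian data, four more labels per problem replace it once $n\ge6$, and three do not. Our exact threshold concerns unlimited unlabeled data, since the upper bound has an $O(1/N)$ remainder for finite $N$. We have not determined the exact threshold for small $N$ or the best constant for log-concave laws.

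## References

- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. and Zrnic, T. (2023a). Prediction-powered inference. *Science* 382.
- Angelopoulos, A., Duchi, J. and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Barankin, E. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.
- Bartlett, M. (1936). The information available in small samples. *Proc. Cambridge Philos. Soc.* 32.
- Bhatia, R. and Davis, C. (2000). A better bound on the variance. *Amer. Math. Monthly* 107.
- Brown, L. and Cohen, A. (1974). Point and confidence estimation of a common mean and recovery of interblock information. *Ann. Statist.* 2.
- Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10.
- Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
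- Emmenegger, N., Stahler, E. and Podimata, C. (2026). Prediction-powered inference across many tasks for AI evaluation & social science research. arXiv:2605.29249.
- Graybill, F. and Deal, R. (1959). Combining unbiased estimators. *Biometrics* 15.
- Ho, S. C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.
- Hodges, J. and Lehmann, E. (1970). Deficiency. *Ann. Math. Statist.* 41.
- Hudson, H. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6.
- Ignatiadis, N., Saha, S., Sun, D. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* 118.
- Lavenberg, S. and Welch, P. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Sci.* 27.
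- Li, S. and Ignatiadis, N. (2025). Prediction-powered adaptive shrinkage estimation. *ICML*. arXiv:2502.14166.
- Ling, W., Li, S., Guan, J. and Ignatiadis, N. (2026). Empirical Bayes rebiasing. arXiv:2605.08069.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Mani, P., Xu, P., Lipton, Z. and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
- Mourier, E. (1953). Éléments aléatoires dans un espace de Banach. *Ann. Inst. H. Poincaré* 13.
- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Xie, X., Kou, S. and Brown, L. (2012). SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.* 107.
- Zhao, Z. and Sugasawa, S. (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.

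## Appendix A. Proofs for KPAS

### A.1 Properties of the Kummer Weight

Recall that $c\ge3/4$, and write $W(y)=\mathbb Ee^{-yB}$ with $B\sim\mathrm{Beta}(1,c)$. Integration by parts gives
$$yW'+(y+c)W=c. \tag{4}$$
Put $D=(yW)'=W-V$, so that $D\le1$.

**Lemma A.1.** For all $y>0$,
$$|(yV)'|\le2V,\qquad |2D+3yD'|\le2,\qquad (W-2V)_+\le\tfrac43D_+^2 .$$

*Proof.* Differentiating (4) once and twice gives
$$yW''+(1+c+y)W'+W=0,\qquad yW'''+(2+c+y)W''+2W'=0. \tag{5}$$

*First bound.* Let $\psi=-yW''/W'\ge0$. Since $(yV)'=(2-\psi)V$, it suffices to show $\psi\le4$. By (5),
$$y\psi'=\psi^2-(1+c+y)\psi+2y .$$
Tilting by $e^{-yB}$ lowers the mean of the size-biased law of $B$, so
$$\frac\psi y=\frac{\mathbb EB^2e^{-yB}}{\mathbb EBe^{-yB}}\le\frac{\mathbb EB^2}{\mathbb EB}=\frac2{c+2}.$$
Hence $\psi(y)=4$ forces $y\ge2c+4$, and then $y\psi'=12-4c-2y\le4-8c<0$. As $\psi(0)=0$, there can be no first point at which $\psi$ reaches $4$.

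*Second bound.* With $x=yB$, we have $2D+3yD'=\mathbb E[(2-8x+3x^2)e^{-x}]$. For $x\ge0$,
$$|2-8x+3x^2|\le2+2x+x^2+x^3/3\le2e^x .$$

*Third bound.* Since $W-2V=D-V$, we may assume $D>V$ and set $q=V/D\in(0,1)$. The first equation in (5), together with $W''\ge0$, gives $D\le(1+c)V/y$. Thus $q\ge y/(1+c)$, and Jensen's inequality gives $W\ge e^{-y/(1+c)}\ge e^{-q}$. Using $W=(1+q)D$,
$$\frac{D-V}{D^2}=\frac{1-q^2}{W}\le e^{q-q^2}\le e^{1/4}<\frac43 .\qquad\square$$

The next lemma is the reason for choosing $W$. The single equation (4) controls both the bias and the variance of the estimator.

**Lemma A.2.** Let $y$ have density proportional to $y^{2c}e^{-2ty}$, where $t>0$, and let $w=t/(1+t)$. Then
$$\mathbb E(1-W)^2+\frac{\mathbb EV^2}{2c+4}\le(1-w)^2,\qquad \mathbb EW^2+\frac{\mathbb ED_+^4}{2c+4}\le\frac{2c}{2c-1}\,w^2 .$$

*Proof.* **Step 1: Two exact identities.** Put $\hat t=c/y$, so that $\mathbb E\hat t^2=2ct^2/(2c-1)$. The gamma form of Stein's identity (Hudson, 1978), obtained by integrating by parts, is
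$$\mathbb EF'=2\,\mathbb E[(t-\hat t)F].$$
Apply it to $F=(1-W)^2$ and to $F=W^2$, and substitute $W'=\hat t(1-W)-W$ from (4). This gives
$$\mathbb E(1-W)=(1+t)\,\mathbb E(1-W)^2,\qquad \mathbb E[\hat tW]=(1+t)\,\mathbb EW^2 .$$
Expanding the squares now shows that
$$\mathbb E(1-W)^2+\mathbb E(w-W)^2=(1-w)^2, \tag{6}$$
$$\mathbb EW^2+\mathbb E\{W-(1-w)\hat t\}^2=\frac{2c}{2c-1}\,w^2. \tag{7}$$

**Step 2: A lower bound for squares.** We use a variance bound in the style of Cacoullos (1982). Let $\mathbb E_a$ denote expectation under the density proportional to $y^ae^{-2ty}$, where $a>-1$. For a continuously differentiable $g$, put $g^*=(2t-a/y)g-g'$. When the boundary terms vanish, integration by parts gives
$$\mathbb E_a[Fg^*]=\mathbb E_a[F'g],\qquad \mathbb E_a(g^*)^2=\mathbb E_a[(g')^2+ag^2/y^2].$$
From $\mathbb E_a(F-g^*)^2\ge0$ we obtain
$$\mathbb E_aF^2\ge\mathbb E_a\big[2F'g-(g')^2-ag^2/y^2\big]. \tag{8}$$
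In both applications below, $F$ is bounded near zero, $g=O(y^2)$ there, and all functions grow at most polynomially. The boundary terms therefore vanish.

**Step 3: Two applications.** First take $a=2c$, $F=w-W$ and $g=yV/(2c+4)$. Since $F'=V/y$, the first bound of Lemma A.1 gives
$$\mathbb E(w-W)^2\ge\Big\{\frac2{2c+4}-\frac{4+2c}{(2c+4)^2}\Big\}\mathbb EV^2=\frac{\mathbb EV^2}{2c+4}.$$

Next take $a=2c-2$, which corresponds to weighting the original density by $\hat t^2$. Let
$$F=\frac{yW}c-(1-w),\qquad g=\frac{y^2D_+^3}{c(2c+4)} .$$
Then $F'=D/c$. The second bound of Lemma A.1 gives
$$\hat t^2\Big[2F'g-(g')^2-\frac{ag^2}{y^2}\Big]=D_+^4\Big[\frac2{2c+4}-\frac{(2D+3yD')^2+(2c-2)D_+^2}{(2c+4)^2}\Big]\ge\frac{D_+^4}{2c+4}.$$
By (8), $\mathbb E\{W-(1-w)\hat t\}^2=\mathbb E[\hat t^2F^2]\ge\mathbb ED_+^4/(2c+4)$. Substitute these two bounds into (6) and (7). $\square$

### A.2 Proof of Theorem 4.1

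By continuity, we may assume $0<\omega<\infty$.

**Step 1: Distributions.** Gaussian regression theory gives
$$T-\theta=s\zeta+\beta(\hat\mu-\mu).$$
Given all the predictions, $\zeta\sim\mathcal N(0,\nu)$ and $S\sim s^2\chi^2_{d-1}$ are independent. Also $\nu\le1/\ell$.

The variables $\hat\mu$, $\bar Z-\hat\mu$ and $S_{zz}\sim\tau^2\chi^2_d$ are independent, and $k(1+k/N)(\bar Z-\hat\mu)^2\sim\tau^2\chi_1^2$. Hence $\ell$, $S$ and $\hat\mu$ are independent, and $\ell/k\sim\mathrm{Beta}(d/2,1/2)$. For $L=\ell/d$,
$$\mathbb EL=1,\qquad \operatorname{Var}L=\frac2{d(d+3)},\qquad \mathbb EL^{-1}-1=\frac2{(d+1)(d-2)} .$$
Finally, $y=S/(4n\omega)$ has the density of Lemma A.2 with $t=n\omega/s^2$. The weight $w$ in that lemma is therefore the one in (1).

**Step 2: Moments of the weight.** Write $\hat w=W+(L-1)M$. Since $0<L\le7/6$ and $W+V=\mathbb E[(1+yB)e^{-yB}]\le1$, we have $0\le\hat w\le1$. Averaging over $L$ gives
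$$\mathbb E(1-\hat w)^2=\mathbb E(1-W)^2+\operatorname{Var}(L)\,\mathbb EM^2,$$
$$\mathbb E[\hat w^2/L]=\mathbb EW^2+(\mathbb EL^{-1}-1)\,\mathbb E(W-M)^2 .$$
Now $M^2\le4V^2$, and $(W-M)^2\le\frac{16}9D_+^4$ by Lemma A.1. For $d\ge6$,
$$\max\Big\{\frac8{d(d+3)},\ \frac{32}{9(d+1)(d-2)}\Big\}\le\frac2{d+5}=\frac1{2c+4}.$$
Lemma A.2 therefore yields
$$\mathbb E(1-\hat w)^2\le(1-w)^2,\qquad \mathbb E\frac{\hat w^2}{\ell}\le\frac{d-3}{d(d-5)}\,w^2=\frac{w^2}{n_*(k)}. \tag{9}$$

**Step 3: The risk.** We have
$$\hat\theta_\omega-\theta=\hat ws\zeta-(1-\hat w)b+(1-\hat w+\beta\hat w)(\hat\mu-\mu).$$
The three terms are orthogonal by Step 1. The last has second moment at most $\max(1,\beta^2)\tau^2/(k+N)\le(\sigma^2+\tau^2)/N$. Together with (9), this proves the first claim.

For the second claim, let $v=s^2/n$ and $e=\beta^2\tau^2/(n+N)$. The noise $\varepsilon$ is uncorrelated with the predictions, so $r_{n,N}(\omega)\ge w_N^2v+(1-w_N)^2b^2$. Moreover, $0\le w-w_N\le we/(\omega+v)$. It follows that
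$$r_{n,\infty}(\omega)-r_{n,N}(\omega)\le(w^2-w_N^2)v\le2w^2(1-w)e\le\sigma^2/N.\qquad\square$$

### A.3 Proof of Theorem 4.2

**Step 1: The mean of the criterion.** For bounded continuous $\phi$, Fubini's theorem applied to the density of $S$ gives
$$2s^2\,\mathbb E\phi(S)=\mathbb E\Big[S\int_0^1z^{2c}\phi(zS)\,dz\Big].$$
We also have
$$\hat\theta_\omega-\theta=(T-\theta)-(1-\hat w)(T-\hat\mu),\qquad T-\hat\mu=b+s\zeta+(\beta-1)(\hat\mu-\mu).$$
Since $\nu$ is a function of $\ell$, expanding the square gives
$$\mathbb E(\hat\theta_\omega-\theta)^2=\mathbb E(T-\theta)^2+\mathbb EC(\omega)-\frac{2\beta(\beta-1)\tau^2}{k+N}\,\mathbb E(1-\hat w). \tag{10}$$
As $\omega$ varies, the last term changes by at most $(3\beta^2+1)\tau^2/N\le3(\sigma^2+\tau^2)/N$.

**Step 2: Uniform convergence.** We use the law of large numbers in a separable Banach space (Mourier, 1953). If $F_j$ are i.i.d. random continuous functions on a compact metric space and $\mathbb E\sup|F_1|<\infty$, then
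$$\mathbb E\sup\Big|\frac1m\sum_{j=1}^mF_j-\mathbb EF_1\Big|\to0. \tag{11}$$
Both $C_j$ and the loss in problem $j$ are continuous on $[0,\infty]$. They have the integrable envelopes $(T-\hat\mu)^2+\nu S$ and $(T-\theta)^2+(\hat\mu-\theta)^2$, respectively.

By (10), (11) and the definition of $\hat\omega$,
$$\mathcal B_m(\hat{\boldsymbol\theta}_{\hat\omega})\le\inf_\omega\mathbb E_{\mathcal P}(\hat\theta_\omega-\theta)^2+\frac{3\,\mathbb E_{\mathcal P}(\sigma^2+\tau^2)}N+o(1).$$
Theorem 4.1 completes the proof. $\square$

## Appendix B. Proof of the Lower Bound

Removing labels cannot reduce the optimal Bayes risk, so we may assume $d=k-1\ge5$. The construction is motivated by Barankin's (1949) use of mixtures of likelihood ratios. The truncation of scales follows the usual Hunt–Stein argument.

Let $\rho\sim\mathrm{Beta}(d/2,1/2)$. Independently, let $u$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^d$. Write $(a)_i=a(a+1)\cdots(a+i-1)$. For a probability measure $\Pi$ on $(0,\infty)$, define
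$$p_i(\rho)=\int e^{-\rho y}\frac{(\rho y)^i}{i!}\,\Pi(dy),\qquad G_\rho(u)=\sum_{i\ge0}\frac{(d/2)_i}{(3/2)_i}\,p_i(\rho)\,u^{2i+1},$$
$$J(\Pi)=(d-2)\,\mathbb E\big[k\rho\,G_\rho(u)^2\big].$$

### B.1 From a Mixing Law to a Hard Prior

**Lemma B.1.** If $J(\Pi)<n$ for some $\Pi$, then the conclusion of Theorem 5.1 holds.

*Proof.* **Step 1: Remove the slope.** Let $Z\sim\mathcal N(0,1)$ in every problem, so that $b=\theta$. Draw $(\theta,s)$ from a compactly supported prior $\pi$, to be chosen below. Independently draw $\beta\sim\mathrm{Unif}[0,\beta_0]$. Under this prior, the other problems and the unlabeled data carry no information about $\theta_j$. It therefore suffices to bound the Bayes risk of one problem.

Let $\mathbf Y,\mathbf Z\in\mathbb R^k$ be its labeled data. Let $U$ and $a$ be the projections of $\mathbf Y$ and $\mathbf 1$ onto $\mathbf Z^\perp$. Given $(\mathbf Z,\theta,s)$,
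$$U\sim\mathcal N(\theta a,s^2I_d).$$
Denote this density by $\varphi_{\theta,s}$. We have $\|a\|^2=k\rho$, with $\rho$ distributed as above.

The remaining coordinate is $\langle\mathbf Y,\mathbf Z\rangle/\|\mathbf Z\|^2=\beta+e$, where $(\theta,\mathbf Z,U,e)$ is independent of $\beta$. The laws of $(\theta,\mathbf Z,U,\beta+e)$ and $(\theta,\mathbf Z,U,\beta)$ differ in total variation by at most $\mathbb E\min(1,|e|/\beta_0)$. Since $\theta$ is bounded, the optimal Bayes risk tends to $\mathbb E\operatorname{Var}(\theta\mid\mathbf Z,U)$ as $\beta_0\to\infty$.

The benchmark (1) does not involve $\beta$. It is thus enough to find $\pi$ and $\omega$ such that
$$\mathbb E\operatorname{Var}(\theta\mid\mathbf Z,U)>\mathbb E_\pi r_{n,\infty}(\omega). \tag{12}$$
Large finite $N$ is then covered as well: once $\beta_0$ is fixed, $\mathbb E\,r_{n,N}(\omega)\to\mathbb E\,r_{n,\infty}(\omega)$ by bounded convergence.

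**Step 2: Define the prior.** Conditioning $\Pi$ on a set of mass $q$ multiplies $J$ by at most $q^{-2}$. We may therefore assume that $\Pi$ has compact support in $(0,\infty)$.

Let $H$ be the finite symmetric measure for which $x^2H(dx)$ is the law of $\pm\sqrt{2y/k}$, where $y\sim\Pi$ and the sign is uniform. For $A>1$, define two finite measures:

- Under $\pi_0$, $\theta=0$ and $s$ has measure $s\,ds$ on $[1/A,2A]$.
- Under $\pi_1$, $\theta=xs$ and $(x,s)$ has measure $H(dx)\,ds/s$, with $s\in[1/A,A]$.

Set $\pi=\pi_0+\eta\pi_1$ for a small $\eta>0$. Normalizing $\pi$ scales both sides of (12) equally, so we leave it unnormalized. Define the *gain* of an estimator as $\int\theta^2d\pi$ minus its integrated risk.

**Step 3: Compare the gains.** At $\omega=\eta$, the PAS weight is $n\eta/s^2+O(\eta^2)$, uniformly on the support of $\pi$. By (1), for fixed $A$ the gain of PAS is
$$2n\eta^2\int\frac{\theta^2}{s^2}\,d\pi_1-n\eta^2\int\frac{d\pi_0}{s^2}+O(\eta^3)=n\eta^2(2\log A-\log2)+O(\eta^3). \tag{13}$$
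Put $\Psi=\int\theta\varphi_{\theta,s}\,d\pi_1$ and $\Phi=\int\varphi_{0,s}\,d\pi_0$. The gain of the posterior mean given $(\mathbf Z,U)$ is
$$\mathbb E_{\mathbf Z}\int\frac{(\eta\Psi)^2}{\int\varphi_{\theta,s}\,d\pi}\,dU\le\eta^2\,\mathbb E_{\mathbf Z}\int\frac{\Psi^2}{\Phi}\,dU. \tag{14}$$
We will show that
$$\limsup_{A\to\infty}\frac1{2\log A}\,\mathbb E_{\mathbf Z}\int\frac{\Psi^2}\Phi\,dU\le J(\Pi). \tag{15}$$
Since $J(\Pi)<n$, choosing $A$ large and then $\eta$ small makes (13) exceed (14). This gives (12).

**Step 4: The central scales.** Let $\Psi_\infty$ and $\Phi_\infty$ be the same integrals with $s$ ranging over $(0,\infty)$. Write $R=\|U\|$, let $u$ be the cosine of the angle between $U$ and $a$, and let $\Omega_d$ be the area of the unit sphere. Substituting $R/s$ for $s$ and using the symmetry of $H$ gives
$$\Phi_\infty=\frac{R^{2-d}}{(d-2)\Omega_d},$$
$$\Psi_\infty=\frac{R^{1-d}}{\Omega_d}\int xe^{-k\rho x^2/2}\,\mathbb E\Big[\frac{\sinh(x\sqrt{k\rho}\,u\chi_d)}{\chi_d}\Big]H(dx)=\frac{R^{1-d}}{\Omega_d}\sqrt{k\rho}\;G_\rho(u).$$
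The last equality follows by expanding $\sinh$ and using $\mathbb E\chi_d^{2i}=2^i(d/2)_i$ and $(2i+1)!=4^i\,i!\,(3/2)_i$.

After symmetrization, the integrand has the sign of $u$ at every scale. Hence $|\Psi|\le|\Psi_\infty|$.

Fix $K>1$. On the shell $K/A\le R\le A/K$, the same substitution gives $\Phi\ge q_K\Phi_\infty$, where $q_K=\mathbb P(1/K\le\chi_{d-2}\le K)$. In polar coordinates, this shell therefore contributes at most $2J(\Pi)\log A/q_K$ to $\mathbb E_{\mathbf Z}\int\Psi^2/\Phi$.

**Step 5: The remaining scales.** Since $x$ and $\|a\|$ are bounded, $\varphi_{xs,s}\le C\varphi_{0,2s}$. Here and below, constants do not depend on $A$ or $\mathbf Z$. It follows that $|\Psi|\le C\int_{1/A}^{2A}\varphi_{0,s}\,ds$, and the Cauchy–Schwarz inequality gives
$$\frac{\Psi^2}\Phi\le C\int_{1/A}^{2A}\varphi_{0,s}\,\frac{ds}s .$$
The contribution from outside the shell is thus at most
$$C\int_{1/A}^{2A}\mathbb P\big(s\chi_d\notin[K/A,A/K]\big)\frac{ds}s\le C\,\mathbb E\big[\log_+(K/\chi_d)+\log_+(2K\chi_d)\big].$$
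This bound is finite and independent of $A$. Letting $A\to\infty$ and then $K\to\infty$ proves (15). $\square$

### B.2 The Mixing Law

For $\alpha>0$, let $\Pi_\alpha$ be the law of $Ez/(1-z)$, where $E$ is standard exponential and $z\sim\mathrm{Beta}(3/2,\alpha)$ is independent of $E$.

**Lemma B.2.** If $d\ge6$ and $\alpha=(d-5)/2$, then
$$J(\Pi_\alpha)\le n_*(k)\Big\{1+\frac{9\max(1,1/\alpha)}{2(d+3)(d+5)}\Big\}. \tag{16}$$
If $d=5$, then $J(\Pi_\alpha)\to0$ as $\alpha\downarrow0$.

*Proof.* **Step 1: The coefficients.** Integrating out $E$ gives
$$p_i(\rho)=\mathbb E[(1-z_\rho)z_\rho^i],\qquad z_\rho=\frac{\rho z}{1-z+\rho z}.$$
The density of $z_\rho$ relative to $\mathrm{Beta}(3/2,\alpha)$ is
$$\rho^\alpha\{\rho+(1-\rho)z\}^{-\alpha-3/2}.$$
As a function of $z$, this decreases from $\rho^{-3/2}$ to $\rho^\alpha$. The ratio $f_i=p_i(\rho)/p_i(1)$ is its mean under $\mathrm{Beta}(i+3/2,\alpha+1)$, and these laws increase stochastically with $i$. Therefore
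$$p_i(1)=\frac\alpha{\alpha+3/2}\,\frac{(3/2)_i}{(\alpha+5/2)_i},\qquad \rho^\alpha\le f_i\le f_0\le\rho^{-3/2}. \tag{17}$$

**Step 2: The case $d\ge6$.** For $\alpha=(d-5)/2$, (17) gives
$$G_1(u)=\frac{d-5}{d-2}\,\frac u{1-u^2},\qquad F:=\frac{G_\rho}{G_1}=(1-u^2)\sum_{i\ge0}f_iu^{2i}\in[\rho^\alpha,f_0].$$
Since $u^2\sim\mathrm{Beta}(1/2,(d-1)/2)$,
$$\mathbb E\frac{u^{2i+2}}{1-u^2}=\frac1{d-3}\,\frac{(3/2)_i}{(d/2)_i}.$$
Because $\sum_ip_i(\rho)=1$, it follows that for every $\rho$, including $\rho=1$,
$$\mathbb E_u[G_\rho G_1]=\frac{d-5}{(d-2)(d-3)}. \tag{18}$$

Thus $F$ has mean one when the law of $u$ is reweighted by $G_1^2$. Taking the mean of $(f_0-F)(F-\rho^\alpha)\ge0$ bounds its variance by $(f_0-1)(1-\rho^\alpha)$, as in Bhatia and Davis (2000).

The function $f_0=\int e^{-\rho y}\Pi_\alpha(dy)/p_0(1)$ is convex in $\rho$. It equals $1+3/(2\alpha)$ at $\rho=0$ and $1$ at $\rho=1$. Hence
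$$f_0-1\le\frac{3(1-\rho)}{2\alpha}.$$
Also $1-\rho^\alpha\le\max(1,\alpha)(1-\rho)$. Combining these bounds with (18),
$$(d-2)\,\mathbb E_uG_\rho^2\le\frac{d-5}{d-3}\Big\{1+\frac32\max(1,1/\alpha)(1-\rho)^2\Big\}.$$
Finally, $\mathbb E[k\rho]=d$ and $\mathbb E[k\rho(1-\rho)^2]=3d/\{(d+3)(d+5)\}$. This proves (16).

**Step 3: The case $d=5$.** Let $0<\alpha\le1/2$, and let $C$ denote absolute constants. The inequality $(1+x)^\alpha\le1+\alpha x$ gives
$$\frac{(5/2)_i}{(\alpha+5/2)_i}\le\Big(\frac{5/2}{i+5/2}\Big)^\alpha .$$
By (17), the coefficient of $u^{2i+1}$ in $G_\rho$ is at most $C\alpha\rho^{-3/2}(i+1)^{-\alpha}$. The coefficient of $u^{2l+2}$ in $G_\rho^2$ is then at most $C\alpha^2\rho^{-3}(l+1)^{1-2\alpha}$. Since $\mathbb Eu^{2l+2}=3/\{(2l+3)(2l+5)\}$,
$$J(\Pi_\alpha)\le C\alpha^2\,\mathbb E\rho^{-2}\sum_{l\ge0}(l+1)^{-1-2\alpha}\le C\alpha .$$
Here $\mathbb E\rho^{-2}$ is finite because $\rho\sim\mathrm{Beta}(5/2,1/2)$. $\square$

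### B.3 Proofs of Theorem 5.1 and Its Corollaries

For $k=6$, and hence for $k\le6$, the theorem follows from Lemmas B.1 and B.2. For $k\ge7$, it remains to check that the right side of (16) is below the least integer exceeding $n_*(k)$.

| $k$ | $n_*(k)$ | Right side of (16) |
|---|---|---|
| 7 | 2 | $24/11<3$ |
| 8 | 3.5 | $3.5\,(1+9/240)<4$ |
| 9 | 4.8 | $4.8\,(1+9/286)<5$ |

For $k\ge10$, (2) gives $k-4\le n_*(k)<k-3$. The right side of (16) exceeds $n_*(k)$ by
$$\frac{9}{2(d-3)}\cdot\frac{d(d-5)}{(d+3)(d+5)}<\frac6{d-3}=k-3-n_*(k).$$
This proves Theorem 5.1. Together with Theorem 4.2, it gives Corollary 5.2.

For the upper bound in Corollary 5.3, apply Appendix A with $T$ the sample mean, $S$ the centered sum of squares, $\hat\mu=0$ and $\ell=1/\nu=d$. For the lower bound, let $U$ be the sample itself. Apply Steps 2–5 of Lemma B.1 with $\rho=1$ and with $d$ in place of $k$. For $d\ge6$, (18) gives exactly $J=d(d-5)/(d-3)$. For $d=5$, Step 3 of Lemma B.2 gives $\inf_\alpha J(\Pi_\alpha)=0$, and smaller $d$ follows by removing observations. $\square$

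## Appendix C. Proofs Beyond Gaussian Problems

### C.1 Proof of Theorem 6.1

**Step 1: The estimator.** Use two folds of $p$ labeled pairs each, and hold out one further label. On a fold $A$, let $\hat\beta_A$ be the least-squares slope. Let $m_{2,A}$ and $m_{3,A}$ be the second and third empirical moments of the residuals.

For $\kappa\in[0,\infty]$, put $\hat w_A=\kappa/(\kappa+m_{2,A})$ and define
$$\tilde\theta_\kappa=\mu+\frac12\sum_{(A,B)}\Big[\hat w_A\big\{\bar Y_B-\mu-\hat\beta_A(\bar Z_B-\mu)\big\}-\frac{\hat w_A^2\,m_{3,A}}{2p\,m_{2,A}}\Big].$$
The sum is over both orderings of the folds. The last term will cancel the effect of skewness. In this proof, $w=\kappa/(\kappa+s^2)$ and $\bar w=1-w$.

**Step 2: Moment bounds.** Write $X=O_*(a)$ if, for every $q<\infty$, $\|X\|_q\le C(q,\Lambda)\,a$ for all $p\ge p_0(q,\Lambda)$. Such bounds can be multiplied, by Hölder's inequality. By the Marcinkiewicz–Zygmund inequality, the fold average of a fixed polynomial in $(\xi,\varepsilon)$ differs from its mean by $O_*(p^{-1/2})$.

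Let $\hat\Sigma$ be the empirical covariance matrix of $(\xi,\varepsilon)$ on a fold. We claim that $1/\det\hat\Sigma=O_*(1)$. Choose $g=\lfloor p/3\rfloor$ disjoint triples, with centered scatter matrices $S_1,\dots,S_g$. Then $p\hat\Sigma\succeq\sum_lS_l$, and concavity of $\log\det$ gives
$$\det\hat\Sigma\ge(g/p)^2\prod_{l=1}^g(\det S_l)^{1/g}.$$
Each $\det S_l$ is a constant times the squared area of a random triangle. Its base is at most $t$ with probability at most $\Lambda\pi t^2$. Given the base, its height is at most $t$ with probability at most
$$\inf_{R>0}\,(4\Lambda Rt+2/R^2)\le Ct^{2/3}.$$
Hence $\mathbb E(\det S_l)^{-1/4}\le C$. For $g\ge4q$, independence and Jensen's inequality now bound $\mathbb E(\det\hat\Sigma)^{-q}$, which proves the claim.

Put
$$e_A=\frac{(\hat\beta_A-\beta)\tau}s=\frac{\hat\Sigma_{12}}{\hat\Sigma_{11}},\qquad Q_A=\frac{m_{2,A}}{s^2}=\frac{\det\hat\Sigma}{\hat\Sigma_{11}},\qquad \gamma=\mathbb E\varepsilon^3 .$$
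The residuals are $s\{\varepsilon_i-\bar\varepsilon_A-e_A(\xi_i-\bar\xi_A)\}$, and $1/\hat\Sigma_{11}\le\hat\Sigma_{22}/\det\hat\Sigma$. Therefore
$$e_A=O_*(p^{-1/2}),\qquad Q_A=\overline{\varepsilon^2}_A+O_*(p^{-1}),\qquad Q_A^{-1}=O_*(1),\qquad \frac{m_{3,A}}{m_{2,A}}=s\gamma+O_*(sp^{-1/2}).$$
Since $w+\bar wQ_A\ge\min(1,Q_A)$, we obtain, uniformly in $w$,
$$\Delta_A:=\hat w_A-w=-\frac{w\bar w(Q_A-1)}{w+\bar wQ_A}=-w\bar w\big(\overline{\varepsilon^2}_A-1\big)+O_*(w\bar w/p).$$

**Step 3: The risk.** Let $\bar\varepsilon$ and $\bar\Delta$ be averages over the two folds. Then
$$\tilde\theta_\kappa-\theta=(-\bar wb+ws\bar\varepsilon)+b\bar\Delta+R_1+R_2,$$
where
$$R_1=\frac s2\sum_{(A,B)}\big(\Delta_A\bar\varepsilon_B-\hat w_Ae_A\bar\xi_B\big)=O_*(ws/p),\qquad R_2=-\frac{w^2s\gamma}{2p}+O_*(w^2sp^{-3/2}).$$
Put $\mathcal E=w\bar w^2b^2/p+w^2s^2/p^2$. The second moment of $b\bar\Delta+R_1+R_2$ is $O(\mathcal E)$.

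For the cross terms, independence of the folds and $\mathbb E\xi\varepsilon=0$ give
$$\mathbb ER_1=0,\qquad \mathbb E[\bar\varepsilon R_1]=\frac{s\,\mathbb E\Delta_A}{2p}=O(ws/p^2).$$
We also have $\mathbb E\bar\Delta=O(w\bar w/p)$ and $\mathbb E[\bar\varepsilon R_2]=O(w^2s/p^2)$. These four terms contribute $O(\mathcal E)$. The remaining two are
$$wsb\,\mathbb E[\bar\varepsilon\bar\Delta]=-\frac{w^2\bar wsb\gamma}{2p}+O(w^2\bar ws|b|p^{-3/2}),$$
$$-\bar wb\,\mathbb ER_2=+\frac{w^2\bar wsb\gamma}{2p}+O(w^2\bar ws|b|p^{-3/2}).$$
Their leading terms cancel, and their remainders are $O(\mathcal E)$ by the inequality $2xy\le x^2+y^2$. Thus there are $C$ and $p_0$, depending only on $\Lambda$, such that for $p\ge p_0$,
$$\mathbb E(\tilde\theta_\kappa-\theta)^2\le\bar w^2b^2\Big(1+\frac{Cw}p\Big)+\frac{w^2s^2}{2p}\Big(1+\frac Cp\Big). \tag{19}$$

**Step 4: Absorb the remainders.** Take $p=\lceil n/2\rceil+\lceil\max(3C,p_0)\rceil$. Given $\omega$, let $w_0$ be the PAS weight in (1), and set $\kappa=n\omega(1+C/p)$. Then
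$$\bar w=\frac{1-w_0}{1+Cw_0/p},\qquad w\le w_0(1+C/p)\le2w_0 .$$
The first term of (19) is therefore at most $(1-w_0)^2b^2$. The second is at most $w_0^2s^2/n$, because
$$2p\,(1+C/p)^{-3}\ge2p-6C\ge n .$$
Hence $\tilde\theta_\kappa$ has risk at most $r_{n,\infty}(\omega)$ for every law in $\mathcal F_\Lambda$.

**Step 5: Tuning.** Choose $\kappa$ to minimize $\sum_j(\tilde\theta_{j,\kappa}-Y_j^\circ)^2$, where $Y_j^\circ$ is the held-out label. Each summand has expectation equal to the risk plus a term that does not depend on $\kappa$.

The estimator is continuous on $[0,\infty]$, and $\sup_\kappa|\tilde\theta_\kappa-\mu|=O_*(|b|+s)$. So (11) applies to both the criterion and the loss, and it gives $\limsup\mathcal B_m\le\mathcal O_{n,\infty}$. The number of labels used is $2p+1\le n+K(\Lambda)$. $\square$

### C.2 Proof of Proposition 6.2

Let $Z$ be uniform on $\{-1,1\}$ and independent of $Y$. Let $\theta$ equal $0$ or $1-\delta$ with equal probabilities, where $0<\delta<1$. In the first case $s^2=1$, and in the second $s^2\le2\delta$. Taking $\omega=\sqrt\delta$ in (1) gives risks of at most $n\delta$ and $6\delta$, respectively. Hence
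$$\mathcal O_{n,\infty}\le(n+6)\delta/2 .$$

Under either value of $\theta$, all $k$ labels equal $1$ with probability at least $2^{-k}$. The predictions and the other problems carry no information about $\theta$. Every estimator therefore has Bayes risk at least
$$2^{-k-1}\min_x\{x^2+(1-\delta-x)^2\}=2^{-k-2}(1-\delta)^2 .$$
Letting $\delta\downarrow0$ proves the proposition. $\square$
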